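# Enumerating Sparse Context-Specific Models Beyond Two Context Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a sparse CStree requires counting the stagings of a level in which every context has at most $\beta$ variables. These are the partitions of a product of $n$ finite sets into subcubes of codimension at most $\beta$. Rios, Markham and Solus counted them for $\beta=2$, and Tarannikov found the leading term for fixed $\beta$ and equal state spaces. We classify and count the stagings for $\beta=3$ and arbitrary state spaces. For equal state spaces, we give an asymptotic expansion of the logarithm of the count that is uniform over $\beta\le n^{c/\log\log n}$, and we show that this range is optimal up to the constant $c$. The expansion determines the count up to a factor $1+o(1)$ whenever $\beta=O(\log n)$. It also shows that a random binary staging stops being a decision tree when $2^\beta$ is of order $n$.

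**Keywords:** CStree, staged tree, context-specific independence, subcube partition, decision tree.

## 1. Introduction

This paper concerns the number of ways in which a categorical variable can depend on its predecessors through short contexts. In a CStree model [4], the joint outcomes of the predecessors $X_1,\dots,X_n$ of a variable $Y$ are divided into *stages*. Each stage is given by a context $\mathbf X_S=\mathbf x_S$, within which $Y$ is independent of the other predecessors. The resulting partition is a *staging*.

Rios, Markham and Solus [12] obtain a scalable learning algorithm by requiring $|S|\le\beta$ for every stage. Their algorithm needs an enumeration of the allowed stagings. They provide one for $\beta=2$ and ask for larger values of $\beta$. Their proof rests on the fact that, for $\beta=2$, some variable appears in every context of a nontrivial staging. This fails for $\beta=3$.

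**Example 1.** Take three binary predecessors, and write $*$ for a variable absent from a context. The contexts
$$000,\qquad 111,\qquad 10*,\qquad *10,\qquad 0{*}1$$
define a staging. No variable appears in all five, so no decision tree produces it.

We show that for $\beta=3$ there are exactly two families of such stagings, whatever the state spaces. This gives an exact formula (Theorem 1) and a fast way to sum scores over all stagings (Corollary 5).

We then let $\beta$ grow with $n$, for variables with $q$ states each. Theorem 2 gives a uniform asymptotic expansion. Theorem 3 determines the order of the logarithm of the count for all $\beta\le n/2$, and shows that the range of the expansion is essentially best possible. The main new tool is a bound of $\exp(O(m\log n\log\log n))$ on the number of stagings with $m$ stages, together with a version in which $\beta$ replaces $n$. All proofs are in the Supplement.

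## 2. Connections to Related Work

If $X_k$ has $d_k$ states, Theorem 1 of [12] states that the number of stagings for $\beta=2$ is
$$1-\binom n2+\sum_{k=1}^n n^{d_k}.\tag{1}$$
The binary case belongs to the family of counting problems of Alon, Balogh and Potapov [1]. Tarannikov [14] proved that if every $d_k=q$ and $\beta$ is fixed, then the count is asymptotic to $n^{(q^\beta-1)/(q-1)}$. Theorem 1 extends the first of these results, and Theorems 2 and 3 extend the second.

At the other extreme are partitions into subcubes of small dimension, studied in [1] and recently by Guo, Kuang and Wang [7] and by Deng [3]. Our lower bound for large $\beta$ is Deng's reflection argument, with Hölder's inequality in place of Cauchy–Schwarz.

Irreducible partitions were studied by Kullmann and Zhao [8], Peitl and Szeider [10], and Filmus et al. [5]. The small binary examples are known from this work. They include Example 1 and a design of Rivest [13], which underlie our two families. We use the following recent theorem [6, Theorem 1.1]: *an irreducible binary subcube partition that uses $v\ge3$ variables has at least $2v-1$ parts.* For general $q$ we prove a weaker linear bound (Lemma 7). Like the proof in [6], it compares ranks of projections. Adding ranks over disjoint sets of variables is in the spirit of Lovitz and Petrov [9].

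Our upper bound also adapts two standard ideas. One is exposure in a random order, as in Radhakrishnan's proof of Brégman's theorem [11]. The other is random coloring of variables, as in color-coding [2].

## 3. Models

Let $\mathcal X=\prod_{k=1}^n[d_k]$, where each $d_k\ge2$. A *stage* is a set $C=\{\mathbf y\in\mathcal X:\mathbf y_S=\mathbf x_S\}$. We say that $C$ *fixes* the variables in $\operatorname{var}(C)=S$, and we call $w(C)=|S|$ its *width*. Two stages *conflict at $k$* if they fix $k$ at different values. They are disjoint exactly when they conflict somewhere.

A *staging* $\mathbf s$ is a partition of $\mathcal X$ into stages. Its width is the largest width of its stages. It *uses* the variables fixed by at least one of its stages. Let $N_\beta(d_1,\dots,d_n)$ be the number of stagings of width at most $\beta$. We write $N_\beta(n)$ when every $d_k$ equals $q$.

The *trivial* staging is $\{\mathcal X\}$. The *split on $k$* consists of the $d_k$ stages that fix only $k$. A staging refines this split exactly when all its stages fix $k$, and then we call $k$ a *common variable*. We need three classes of stagings.

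- A staging is *rootless* if it is nontrivial and has no common variable.
- A *tree staging* is obtained from the trivial staging by repeatedly splitting one stage on a variable that it does not fix.
- A nontrivial staging is *irreducible* if no proper subfamily with at least two members has a stage as its union.

Merging subfamilies shows that every nontrivial staging refines an irreducible one. An irreducible staging with a common variable is a split. We also use two immediate facts.

**(F1)** Disjoint stages of width one fix the same variable. In particular, a staging of width one is a split.

**(F2)** Suppose that $C\in\mathbf s$ fixes $k$, that $\mathbf y\in C$, and that $\mathbf y'$ differs from $\mathbf y$ exactly in coordinate $k$. Then the stage of $\mathbf s$ containing $\mathbf y'$ conflicts with $C$ at $k$ and nowhere else.

## 4. Counting Stagings under a Context-specific Sparsity Constraint

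### 4.1. Three context variables

For $a,b,c\ge2$, put
$$G_\xi(a,b,c)=\sum(-1)^{a_0+b_0+c_0}\binom{a}{a_0,a_1,a_2}\binom{b}{b_0,b_1,b_2}\binom{c}{c_0,c_1,c_2}(\xi^{a_1b_2}-1)(\xi^{b_1c_2}-1)(\xi^{c_1a_2}-1).$$
The sum is over all ways of writing each of $a,b,c$ as an ordered sum of three nonnegative integers.

**Theorem 1.** *For all $n\ge1$ and $d_1,\dots,d_n\ge2$,*
$$\begin{aligned}N_3(d_1,\dots,d_n)={}&1+\sum_{j}\Big(1-\binom{n-1}2+\sum_{k\ne j}(n-1)^{d_k}\Big)^{d_j}-\sum_{j<k}(n-1)^{d_jd_k}+\binom n3\\&+\sum_{j<k<l}G_{n-1}(d_j,d_k,d_l)+\frac12\sum_{\substack{S\subseteq[n]\\|S|=4}}\ \prod_{k\in S}(2^{d_k}-2).\end{aligned}$$

The last two sums count the two families of rootless stagings, which are described in Section A. For binary variables the formula becomes
$$1+n\Big(1-\binom{n-1}2+(n-1)^3\Big)^2-\binom n2(n-1)^4+\binom n3\big(1+8(n-2)^3\big)+8\binom n4.$$
For $n=1,2,3$ this gives $2,8,154$, in agreement with the numbers of subcube partitions listed in [1].

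### 4.2. A growing number of context variables

Fix $q\ge2$. Logarithms are natural unless a base is shown. Put $\lambda(x)=\log x\,\log\log x$ for $x\ge16$, and $\lambda(x)=\lambda(16)$ for smaller $x$. Implied constants depend only on $q$ and on the order $r$ below.

**Theorem 2.** *There are $c>0$ and rational numbers $\gamma_1,\gamma_2,\dots$, depending only on $q$, such that the following holds for each fixed $r\ge1$. As $n\to\infty$, uniformly over $1\le\beta\le n^{c/\log\log n}$,*
$$\log N_\beta(n)=\sum_{j=0}^{\beta-1}q^j\log(n-j)+q^\beta\sum_{i=1}^{r-1}\frac{\gamma_i}{(n-\beta)^i}+O\Big(\frac{q^\beta}{n^r}+\frac1n\Big).$$
*For $q=2$ we have $\gamma_1=7/12$.*

The proof gives a finite procedure for computing each $\gamma_i$. When $\beta=O(\log n)$, a large enough $r$ makes the error $o(1)$. For example, if $q=2$ and $2^\beta=o(n^2)$, then
$$N_\beta(n)\sim\exp\Big(\frac{7\cdot2^\beta}{12(n-\beta)}\Big)\prod_{j=0}^{\beta-1}(n-j)^{2^j}.$$

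**Theorem 3.** *There are $c_1,c_2>0$, depending only on $q$, such that for $n\ge8$ and $1\le\beta\le n/2$,*
$$\max\Big\{\frac{q^\beta-1}{q-1}\log\frac n2,\ c_1q^\beta\lambda(\beta)\Big\}\le\log N_\beta(n)\le\frac{q^\beta-1}{q-1}\log n+c_2q^\beta\lambda(\beta).$$
*In particular, $\log N_\beta(n)=\Theta\big(q^\beta(\log n+\lambda(\beta))\big)$.*

**Remark 1.** If $n^{c'/\log\log n}\le\beta\le n/2$ and $n$ is large, then $\lambda(\beta)\ge\frac{c'}2\log n$. For a large constant $c'$, Theorem 3 then makes $\log N_\beta(n)$ more than twice the main term of Theorem 2. So the range in Theorem 2 is optimal up to the value of $c$.

Tree stagings cease to be typical much earlier.

**Corollary 4.** *Let $q=2$ and $2\le\beta\le n^{c/\log\log n}$. A uniformly random staging of width at most $\beta$ is a tree staging with probability*
$$\exp\Big(-\frac{2^\beta-4}{3(n-\beta)}+O\Big(\frac{2^\beta}{n^2}\Big)\Big).$$
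*If $2^\beta/n\to\kappa\in[0,\infty]$, this probability tends to $e^{-\kappa/3}$.*

## 5. Scoring CStrees

Suppose that each stage $C$ has a score $z(C)$. Up to normalization by the number of stagings and an order prior, a local ordering score in [12] is $\sum_{\mathbf s}\prod_{C\in\mathbf s}z(C)$. There it is computed by visiting every staging. For $\beta=3$ this would mean about $n^{q^2+q+1}$ terms. The classification behind Theorem 1 avoids this.

**Corollary 5.** *For bounded $d_1,\dots,d_n$, the sum of $\prod_{C\in\mathbf s}z(C)$ over all stagings of width at most three can be computed in $O(n^4)$ arithmetic operations.*

## 6. Discussion

Theorem 1 and Corollary 5 supply the enumeration and the local scores needed for $\beta=3$ in the method of [12]. For binary variables, Corollary 4 shows that restricting to decision trees discards a vanishing share of the uniform prior when $2^\beta=o(n)$. It discards a positive share when $2^\beta$ is of order $n$.

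We have not obtained an exact formula for $\beta\ge4$, and Theorems 2 and 3 assume equal state spaces. It would also be interesting to find the best constant $c$ in Theorem 2.

---

# Supplement

## A. Enumerating the Stagings with Three Context Variables

A *pencil* is the family obtained by splitting a stage of width two on one further variable. For a set $S$ of three variables, let $\mathcal X_S$ be their state space. A *line* of $\mathcal X_S$ fixes two of the variables, and its *direction* is the third. We regard points and lines of $\mathcal X_S$ as stages of $\mathcal X$. The two families are as follows.

**Type I.** Choose a triple $S$ and a partition of $\mathcal X_S$ into points and lines in which all three directions occur. Either keep each line or split it on a variable outside $S$, chosen separately for each line.

**Type II.** Choose four variables, and divide the state space of each into two nonempty sets labeled $0$ and $1$. The words
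$$000*,\quad111*,\quad10{*}0,\quad{*}100,\quad0{*}10,\quad1{*}01,\quad01{*}1,\quad{*}011\tag{2}$$
partition $\{0,1\}^4$. They form Rivest's design, up to relabeling. Take all stages obtained from these words by replacing each digit with a value that carries this label.

**Lemma 1.** *A rootless staging of width at most three that contains a stage of width two or a pencil is of type I.*

*Proof.* Suppose first that $\mathbf s$ contains the stage $\{x=a,\ y=b\}$. Then every stage fixes $x$ or $y$. Let $\mathcal D_u$ consist of the stages that fix $x=u$ and do not fix $y$. Let $\mathcal E_v$ consist of those that fix $y=v$ and do not fix $x$. We have $\mathcal D_a=\mathcal E_b=\emptyset$. Since $\mathbf s$ is rootless, some $\mathcal D_u$ and some $\mathcal E_v$ are nonempty.

Let $D_u$ and $E_v$ be the projections of $\bigcup\mathcal D_u$ and $\bigcup\mathcal E_v$ onto the remaining variables. Then $D_u\cap E_v=\emptyset$ for all $u,v$, so none of these sets is the whole space.

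Suppose $D_u\ne\emptyset$. The part of the slice $\{x=u,\ y=b\}$ not covered by $\mathcal D_u$ is covered by stages fixing $x$, $y$ and exactly one more variable. By (F1) this variable is the same for all of them. So $D_u$ is defined by restricting one variable to a nonempty proper subset of its values. The same holds for each nonempty $E_v$. Since $D_u\cap E_v=\emptyset$ for all $u,v$, the restricted variable is always the same. Call it $z$, and put $S=\{x,y,z\}$.

Every member of $\mathcal D_u$ fixes $z$, because its projection lies in $D_u$. Thus $\mathcal D_u$ partitions each of the lines $\{x=u,\ z=c\}$ that it meets. By (F1), each such line is kept or is split on a variable outside $S$. The same holds for $\mathcal E_v$.

Now consider the stages fixing both $x=u$ and $y=v$. If $D_u\cup E_v\ne\emptyset$, they all fix $z$ and so are points of $\mathcal X_S$. Otherwise they partition the line $\{x=u,\ y=v\}$. This line is then kept, split into points, or split on a variable outside $S$. Every direction occurs among the lines, since a missing direction would be a common variable. Hence $\mathbf s$ is of type I.

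Finally, suppose that $\mathbf s$ contains a pencil. Merging it gives a rootless staging with a stage of width two. That staging is of type I, and the merged stage is one of its lines. Restoring the pencil splits this line into points or on a variable outside $S$. All directions still occur because $\mathbf s$ is rootless. ∎

**Lemma 2.** *Let $\mathbf s$ be a staging with no pencil in which every stage has width three. Then $\mathbf s$ is of type II. The variables of any one of its stages, in any order, can serve as the first three variables in (2).*

*Proof.* Take a stage of $\mathbf s$, with variables $(x,y,z)$ and values $(a_0,b_0,c_0)$. Let $U_0$ be the set of values $a$ with $(a,b_0,c_0)\in\mathbf s$, and let $U_1$ be its complement. Define $V_0,V_1$ for $y$ and $W_0,W_1$ for $z$ in the same way. Since there is no pencil, we can choose $a\in U_1$, $b\in V_1$ and $c\in W_1$.

For an outcome $\mathbf u$ of the other variables, let $D_x,D_y,D_z$ be the stages containing
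$$(a,b_0,c_0,\mathbf u),\qquad(a_0,b,c_0,\mathbf u),\qquad(a_0,b_0,c,\mathbf u).$$
By (F2), $D_x$ fixes $x$. Since $a\in U_1$, it fixes at most one of $y,z$. The analogous statements hold for $D_y$ and $D_z$. The stages $D_x$ and $D_y$ are distinct and can conflict only at $x$ or $y$. So $D_x$ fixes $y$ or $D_y$ fixes $x$, and similarly for the other two pairs. This leaves two patterns:

- Pattern 0: $D_x,D_y,D_z$ also fix $y,z,x$, respectively.
- Pattern 1: $D_x,D_y,D_z$ also fix $z,x,y$, respectively.

In both patterns, each of the three stages fixes exactly one variable outside $\{x,y,z\}$. By (F1), $\mathbf s$ induces a split of $(a,b_0,c_0)$ on some variable $t$. The pattern is therefore a function of $u_t$. It is not constant, since otherwise the stages $D_x$ would form a pencil. The same reasoning applies to $(a_0,b,c_0)$ and $(a_0,b_0,c)$. It must give the same $t$, because a nonconstant function cannot be determined by each of two different coordinates.

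Let $T_0$ and $T_1$ be the sets of values of $t$ that give the two patterns. The data $(t,T_0,T_1)$ can be read from the stages meeting any one of the three slices. So they do not depend on the choice of $a,b,c$. Hence, for all $a\in U_1$, $b\in V_1$ and $c\in W_1$, the staging contains
$$\begin{aligned}&(a,b_0,*,\tau),\quad(*,b,c_0,\tau),\quad(a_0,*,c,\tau)&&(\tau\in T_0),\\&(a,*,c_0,\tau),\quad(a_0,b,*,\tau),\quad(*,b_0,c,\tau)&&(\tau\in T_1).\end{aligned}\tag{3}$$

Repeat the construction with $a_0$ replaced by another element of $U_0$. The sets $U_0,U_1$ do not change. Neither do $t,T_0,T_1$, since they can be read from $(a,b_0,c_0)$. For $\tau\in T_0$ we have
$$V_1=\{b:(*,b,c_0,\tau)\in\mathbf s\}.$$
One inclusion is (3). For the other, if $b\in V_0$ then $(*,b,c_0,\tau)$ meets the stage $(a_0,b,c_0)$ of $\mathbf s$. This description does not involve $a_0$, so $V_1$ does not change. The stages $(*,b_0,c,\tau)$ with $\tau\in T_1$ show the same for $W_1$.

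By cyclic symmetry, we may likewise change $b_0$ within $V_0$, or $c_0$ within $W_0$. Changing one coordinate at a time, we see that every element of $U_0\times V_0\times W_0$ is a stage of $\mathbf s$ and satisfies (3). This accounts for seven of the words in (2). The remaining stages lie over $U_1\times V_1\times W_1$. They must therefore fix $x,y,z$, and they give the eighth word. ∎

**Lemma 3.** *Stagings of types I and II are rootless, and no staging has both types. Their numbers are, respectively,*
$$\sum_{j<k<l}G_{n-1}(d_j,d_k,d_l)\qquad\text{and}\qquad\frac12\sum_{|S|=4}\prod_{k\in S}(2^{d_k}-2).$$

*Proof.* In a staging of type I, choose lines $(*,b,c)$, $(a,*,c')$ and $(a',b',*)$ of the underlying partition. Each line through $(a,b',c)$ meets one of these that has a different direction. So $(a,b',c)$ is a point of the partition, and it belongs to no pencil of the staging.

It follows that no variable outside $S$ is common. No variable in $S$ is common, since all directions occur. Moreover, every stage of width three whose variable set is not $S$ belongs to a pencil. Thus the staging determines $S$. Projecting its stages then recovers the partition of $\mathcal X_S$.

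Fix $S=\{x,y,z\}$, with state spaces of sizes $a,b,c$. We must count sets of disjoint lines in which all directions occur, giving each line the weight $1+(n-3)=n-2$. Two lines of different directions meet exactly when they agree on the variable that both fix. So disjointness means that each value of each variable is used by lines of at most one direction.

For each value, the indicator of this condition is
$$\mathbf 1[\text{second direction unused}]+\mathbf 1[\text{first direction unused}]-\mathbf 1[\text{both unused}].$$
Expand the product of these indicators over all values. Say that $a_1$ values of $x$ are allowed only in lines fixing $x,y$, that $a_2$ are allowed only in lines fixing $z,x$, and that $a_0$ are allowed in neither. Define the $b_i$ and $c_i$ cyclically. The nonempty sets of allowed lines fixing $x,y$ have total weight $(n-1)^{a_1b_2}-1$, and similarly for the other directions. The result is $G_{n-1}(a,b,c)$.

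A staging of type II is rootless, since every position in (2) has a star in some word. Two words with the same star position differ in all three digits, so a pencil would have to come from a single word. This is impossible, because the labeled sets are proper subsets. A staging of type I contains a pencil or a stage of width two, so the types are disjoint.

By Lemma 2, every staging of type II has a representation with its four variables in increasing order. The stages not fixing the last variable determine the labels of the first three, up to interchanging $0$ and $1$ in all three at once. The other stages then determine the labels of the last variable. Interchanging all four pairs of labels preserves (2). So each staging arises from exactly two labelings. ∎

*Proof of Theorem 1.* A stage of width one forces a common variable. Thus Lemmas 1–3 count all rootless stagings of width at most three. The trivial staging contributes $1$.

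The number of stagings in which every variable of $S$ is common is
$$N_{3-|S|}\big((d_k)_{k\notin S}\big)^{\prod_{k\in S}d_k}$$
if $|S|\le3$, and zero otherwise. For $|S|=1$ the base is given by (1). For $|S|=2$ it is $n-1$, and for $|S|=3$ it is $1$. Inclusion–exclusion gives the remaining terms. ∎

*Proof of Corollary 5.* For a stage $B$ of width at most three, let $Z(B)$ be the weighted sum over partitions of $B$ into stages of width at most three. Both rootless types have width exactly three. So if $w(B)\ge1$, every nontrivial partition of $B$ has a further common variable, and
$$Z(B)=z(B)+\sum_{\substack{S\cap\operatorname{var}(B)=\emptyset\\1\le|S|\le3-w(B)}}(-1)^{|S|+1}\prod_{\mathbf x_S}Z\big(B\cap\{\mathbf X_S=\mathbf x_S\}\big).$$
For $B=\mathcal X$ the same expression omits only the rootless stagings. All these expressions together have $O(n^3)$ terms.

Each triple supports boundedly many partitions into points and lines. In type I, a line $B$ with direction $k$ contributes the factor $Z(B)-\prod_az(B\cap\{X_k=a\})$. Each set of four variables supports boundedly many stagings of type II. The total cost is $O(n^4)$. ∎

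## B. Bounding the Number of Stagings of a Given Size

From now on, every variable has $q$ states.

**Lemma 4.** *The number of stagings of $[q]^n$ with $m$ stages is at most $\exp(O(m\lambda(n)))$.*

*Proof.* We describe one random process that outputs each such staging with probability at least $\exp(-O(m\lambda(n)))$. Put
$$\Delta=qn+1,\qquad A=\sum_{u\in\mathbb Z}\Delta^{2u}\exp(-q^{u/2}),\qquad\theta_h=\frac{\Delta^{-4h-2}}{2A}\quad(h=0,1,2,\dots).$$
Since $A\ge1/e$, each $\theta_h$ is less than $1/2$. We have $q^{u/2}\ge3u\log\Delta$ for all $u$ beyond some $u_0=O(\log\log(n+16))$. Hence $\log A=O(\lambda(n))$.

For every stage $B$ and every $h\ge0$, select the pair $(B,h)$ independently with probability $\theta_h$, and give it the *time* $w(B)-h$. Almost surely, finitely many pairs are selected. Go through them in order of time. Accept a pair if its stage is disjoint from all stages accepted at strictly earlier times. Output the accepted stages.

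Fix a staging $\mathbf s$ with $m$ stages and a function $g:\mathbf s\to\mathbb Z_{\ge0}$. Call $(B,h)$ *free* if
$$w(D)-g(D)\ge w(B)-h\quad\text{for every }D\in\mathbf s\text{ that meets }B.\tag{4}$$
The pairs $(D,g(D))$ are free. If they are all selected and no other free pair is selected, then induction on time shows that exactly these pairs are accepted. Let $\Lambda(g)$ be the sum of $\theta_h$ over all free pairs. Since $1-\theta_h\ge e^{-2\theta_h}$,
$$\log\Pr(\text{output}=\mathbf s)\ge\sum_{D\in\mathbf s}\log\theta_{g(D)}-2\Lambda(g).\tag{5}$$

We average (5) over independent values $g(D)$ with $\Pr(g(D)\ge j)=q^{-j/2}$. Their mean is less than $3$.

Fix $(B,h)$. For each $D\in\mathbf s$ meeting $B$, put $\sigma_D=|\operatorname{var}(D)\setminus\operatorname{var}(B)|$. Comparing volumes inside $B$ gives $\sum_Dq^{-\sigma_D}=1$. Let $\sigma$ be the least $\sigma_D$, attained at $D_0$. Condition (4) requires $g(D)\le\sigma_D+h$ for all these $D$. Therefore
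$$\Pr\big((B,h)\text{ is free}\big)\le\exp\Big(-\sum_Dq^{-(\sigma_D+h+1)/2}\Big)\le\exp\big(-q^{(\sigma-h-1)/2}\big).$$

If $(B,h)$ is free for some $g$, then $w(B)\le w(D_0)+h$. The stages $B$ and $D_0$ agree on their shared variables. So, as words over $[q]\cup\{*\}$, they differ in at most $h+2\sigma$ positions. For given $h$ and $\sigma$, this leaves at most $m\Delta^{h+2\sigma}$ choices of $B$. Consequently
$$\mathbb E\Lambda\le m\sum_{h\ge0}\theta_h\sum_{\sigma\ge0}\Delta^{h+2\sigma}\exp\big(-q^{(\sigma-h-1)/2}\big)\le m\sum_{h\ge0}\theta_h\Delta^{3h+2}A\le m.$$
The average of the right side of (5) is thus at least $-m(14\log\Delta+\log(2A)+2)$, as required. ∎

We next remove the dependence on $n$. Let $\mathbf s$ be a staging of $[q]^V$, and let $\varphi:V\to V'$ be any map. Under the map $\mathbf y\mapsto\mathbf y\circ\varphi$ from $[q]^{V'}$ to $[q]^V$, the preimage of a stage is empty or a stage. The nonempty preimages form a staging, which we denote by $\varphi(\mathbf s)$. If $\varphi$ is injective on $\operatorname{var}(C)$, this operation simply renames the variables of $C$.

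For a variable $k$ used by $\mathbf s$, let $\Gamma_k$ be the graph on the stages fixing $k$ in which two stages are adjacent if they conflict only at $k$. Call $\mathbf s$ *connected* if every $\Gamma_k$ is connected. The *shape* of $\mathbf s$ is its class under renaming variables and deleting unused ones.

**Lemma 5.** *Every staging $\mathbf s$ equals $\varphi(\tilde{\mathbf s})$ for some connected $\tilde{\mathbf s}$ and some $\varphi$ that is injective on the variables of each stage. If $\mathbf s$ is irreducible, so is $\tilde{\mathbf s}$.*

*Proof.* Suppose that $\Gamma_k$ is disconnected, and let $H$ be a component. By (F2), the union of the stages in $H$ is invariant under changing coordinate $k$. Add an unused variable $k'$. The union is then invariant under interchanging coordinates $k$ and $k'$. So renaming $k$ to $k'$ within $H$ gives another staging, and the map $k'\mapsto k$ recovers the old one.

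This step preserves the widths and increases the number of used variables. It can therefore be repeated only finitely often, and it ends at a connected staging. If a subfamily of $\tilde{\mathbf s}$ has a stage as its union, then taking preimages shows the same for the corresponding subfamily of $\mathbf s$. ∎

**Lemma 6.** *The number of shapes of connected stagings with $m$ stages and width at most $\beta$ is at most $\exp(O(m\lambda(\beta)))$.*

*Proof.* Given such a staging $\mathbf s$, choose a spanning tree of each $\Gamma_k$. These trees have at most $\beta m$ edges in total. Color the variables by a uniformly random map $\chi$ into $[L]$, where $L=16\beta^4$.

Call a stage $C$ *bad* if $\chi$ is not injective on $\operatorname{var}(C)$. Call a tree edge $\{C,D\}$ *bad* if $\chi$ is not injective on $\operatorname{var}(C)\cup\operatorname{var}(D)$. Other stages and edges are *good*. The expected number of bad stages and edges is at most $3\beta^3m/L$. Fix a coloring with at most $m/\beta$ of them, and record the following.

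1. The staging $\chi(\mathbf s)$ of $[q]^L$, and which of its stages come from good stages.
2. For each bad stage, a list of its fixed values.
3. For each bad edge $\{C,D\}$ of the tree in $\Gamma_k$, the two incidences $(C,k)$ and $(D,k)$.

Here an *incidence* is a pair $(C,k)$ with $k\in\operatorname{var}(C)$. For good $C$, it is named by the corresponding stage of $\chi(\mathbf s)$ and the color $\chi(k)$. For bad $C$, it is named by its position in the lists of item 2. Items 1 and 2 thus give all incidences and their values.

By Lemma 4, item 1 has $\exp(O(m\lambda(\beta)))$ possibilities. Since $m\le q^\beta$, each entry of items 2 and 3 has $e^{O(\beta)}$ possibilities. There are at most $m/\beta$ entries, so these items contribute a factor $e^{O(m)}$.

It remains to recover which incidences have the same variable. Join two incidences if they are paired in item 3. Also join them if they have the same color and belong to good stages whose counterparts in $\chi(\mathbf s)$ conflict only at that color.

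In the second case, the original stages conflict at some variable, and this variable must have that color. Since the stages are good, it is the variable of both incidences. So joined incidences always have the same variable. Conversely, a good edge of the tree in $\Gamma_k$ has good ends, whose counterparts conflict only at $\chi(k)$. So every tree edge produces a join. The connected classes of incidences are therefore exactly the variables, and the record determines the shape. ∎

## C. The Number of Variables in an Irreducible Staging

For a staging $\mathbf s$, let $v(\mathbf s)$ be the number of variables it uses, and put
$$\ell(\mathbf s)=\frac{|\mathbf s|-1}{q-1},\qquad\operatorname{ex}(\mathbf s)=\ell(\mathbf s)-v(\mathbf s).$$
Reducing $\sum_Cq^{n-w(C)}=q^n$ modulo $q-1$ shows that these are integers. Part (a) below is a known form of Tarsi's lemma; see [5].

**Lemma 7.**

*(a) Every staging has $\operatorname{ex}(\mathbf s)\ge0$.*

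*(b) If $\mathbf s'$ refines $\mathbf s$, then $\operatorname{ex}(\mathbf s')\ge\operatorname{ex}(\mathbf s)$.*

*(c) If $\mathbf s$ is irreducible and is not a split, then $\operatorname{ex}(\mathbf s)\ge\ell(\mathbf s)/(4q)$.*

*Proof.* Let $M_k$ be the set of stages fixing $k$, and let $M_{k,a}$ be the set of those fixing it at $a$. If $k$ is used, every $M_{k,a}$ is nonempty by (F2).

Give $\mathbb R^{\mathbf s}$ the inner product with weights $q^{-w(C)}$. For a function $f$ on $[q]^n$, let $\bar f(C)$ be its average on $C$. For a set $S$ of variables, put
$$W_S=\{\bar f:\ f\text{ depends only on }S\text{ and has mean zero}\}.$$
Stages are product sets. So if $f$ and $g$ depend on disjoint sets of variables, then $\langle\bar f,\bar g\rangle=\mathbb E(fg)=\mathbb Ef\,\mathbb Eg$. Hence the spaces $W_S$ for disjoint sets $S$ are orthogonal to each other and to the constants. For a used variable $k$ we have $\dim W_{\{k\}}=q-1$. This proves (a).

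For (b), let $\mathbf s'|C$ denote the staging induced on the free variables of $C\in\mathbf s$. Then
$$\ell(\mathbf s')=\ell(\mathbf s)+\sum_C\ell(\mathbf s'|C),\qquad v(\mathbf s')\le v(\mathbf s)+\sum_Cv(\mathbf s'|C),\tag{6}$$
and (a) applies to each $\mathbf s'|C$.

For (c), we first show that $|M_{k,a}|\ge2$ for every used $k$. Suppose that $M_{k,a}=\{C\}$. By (F2), the union of $M_k$ is the stage obtained from $C$ by freeing $k$. Irreducibility gives $M_k=\mathbf s$. Then $k$ is common and $\mathbf s$ is a split, a contradiction.

Call a pair $\{j,k\}$ of used variables *crossing* if $\dim W_{\{j,k\}}>2(q-1)$. We claim that for a noncrossing pair,
$$M_j\cap M_k=\emptyset,\quad\text{or}\quad M_k\subseteq M_{j,a}\text{ for some }a,\quad\text{or}\quad M_j\subseteq M_{k,b}\text{ for some }b.\tag{7}$$
Let $U$ be the span of the indicator functions of the projections of the stages onto the coordinates $j,k$. Its dimension is the rank of $f\mapsto\bar f$ on functions of these coordinates. So $\dim U=1+\dim W_{\{j,k\}}\le2q-1$.

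Suppose that some stage fixes $(j,k)$ at $(a,b)$. Hold the other coordinates at a point of this stage. The staging partitions the resulting square into points and parallel lines. By symmetry, assume that any lines fix $j$. Then $U$ contains the indicators of the $q$ points with $X_j=a$ and of the $q-1$ lines $X_j=a'$ with $a'\ne a$. These are independent, so they span $U$. Every function in $U$ is thus constant on each of those lines. A stage fixing $k$ must therefore avoid them, and so it lies in $M_{j,a}$. This proves (7).

Take a maximal collection of disjoint crossing pairs, say $\mu$ of them, and let $T$ be the set of remaining used variables. Orthogonality gives $|\mathbf s|-1\ge(q-1)v+\mu$. Hence $\mu\le(q-1)\operatorname{ex}(\mathbf s)$.

We now build a family of disjoint subsets of $\mathbf s$, starting from $\{\mathbf s\}$. Go through $k\in T$ in nonincreasing order of $|M_k|$. By (7) and the choice of order, any current set that meets $M_k$ contains it. So there is at most one such set. Remove it if it exists, and add the $q$ sets $M_{k,a}$.

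At the end there are at least $(q-1)|T|+1$ disjoint sets, each with at least two elements. Thus $|T|\le\ell/2$, and
$$\ell-\operatorname{ex}(\mathbf s)=v=|T|+2\mu\le\ell/2+2(q-1)\operatorname{ex}(\mathbf s).$$
This gives (c). ∎

## D. Asymptotic Enumeration

Assume $n\ge8$ and $\beta\le n/2$. Put $\nu=n-\beta$ and
$$n_j=\nu+j,\qquad F_j=N_j(n_j),\qquad R_j=F_j/F_{j-1}^q,\qquad\rho_j=R_j/n_j,$$
where $F_0=1$ and $1\le j\le\beta$. Then
$$\log N_\beta(n)=\sum_{j=1}^\beta q^{\beta-j}(\log n_j+\log\rho_j).\tag{8}$$
For a nontrivial staging $\mathbf s$ of $[q]^{n_j}$, let $\omega_j(\mathbf s)$ be the number of its refinements of width at most $j$, divided by $n_jF_{j-1}^q$. This is zero if $\mathbf s$ has width greater than $j$.

**Lemma 8.** *We have $R_j\ge n_j-1\ge n/2$. If $\mathbf s$ is nontrivial and has width at most $j$, then*
$$\omega_j(\mathbf s)=\frac1{n_j}\prod_{t=1}^{j-1}R_{j-t}^{-a_t},\qquad a_t=\sum_{C\in\mathbf s:\ w(C)>t}q^{t-w(C)}.\tag{9}$$
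*The $a_t$ are nonnegative integers with sum $\ell(\mathbf s)-1$. In particular, $\omega_j(\mathbf s)\le(2/n)^{\ell(\mathbf s)}$.*

*Proof.* We have $R_1=n_1+1$. For $j\ge2$, count the refinements of one split and subtract those of two splits. This gives
$$R_j\ge n_j-\binom{n_j}2R_{j-1}^{-q}.$$
Since $n_j\ge6$ and, inductively, $R_{j-1}\ge n_j-2$, the right side is at least $n_j-1$.

The number of refinements of $\mathbf s$ is $\prod_CF_{j-w(C)}$. Substitute $F_i=\prod_{u=1}^iR_u^{q^{i-u}}$. The exponent of $R_{j-t}$ in $\omega_j(\mathbf s)$ is then the integer $\sum_{w(C)\le t}q^{t-w(C)}-q^t$. It equals $-a_t$ because $\sum_Cq^{-w(C)}=1$. Finally,
$$\sum_{t\ge1}a_t=\sum_C\frac{1-q^{1-w(C)}}{q-1}=\frac{|\mathbf s|-q}{q-1}=\ell(\mathbf s)-1.\qquad∎$$

By Lemma 6, for each $\ell\ge1$ there are at most $K^\ell$ connected shapes of width at most $\beta$ with this value of $\ell$, where $K=\exp(O(\lambda(\beta)))$. If $\beta\le n^{c/\log\log n}$, then $\lambda(\beta)\le c\log n+O(1)$. We fix $c>0$ small enough that, in this range,
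$$2K\le n^{1/(8q)}\tag{10}$$
for all large $n$.

**Lemma 9.** *For each $r\ge1$ there are polynomials $P_1,P_2,\dots$ with rational coefficients, constant term $1$ and degree less than $r$, all equal from some index on, such that*
$$\rho_j=P_j(1/n_j)+O(n^{-r})$$
*uniformly over $1\le j\le\beta\le n^{c/\log\log n}$.*

*Proof.* Every nontrivial staging refines an irreducible one. We apply inclusion–exclusion over the irreducible stagings, after discarding the large ones.

Put $M=8qr$. By Lemmas 5 and 7(c), the number of irreducible stagings of width at most $j$ with a given $\ell>M$ is at most $K^\ell n^{(1-1/(4q))\ell}$. By Lemma 8 and (10), the sum of $\omega_j$ over all of them is at most
$$\sum_{\ell>M}\big(2Kn^{-1/(4q)}\big)^\ell=O(n^{-r}).$$

Now let $\mathcal F$ be a nonempty set of irreducible stagings with $\ell\le M$, and let $\mathbf s_{\mathcal F}$ be their common refinement. It uses exactly the variables used by members of $\mathcal F$. Let $v=v(\mathcal F)$ be their number. Each member uses at most $M$ variables, by Lemma 7(a). So each of the $v$ variables is fixed by $\mathbf s_{\mathcal F}$ on a set of relative volume at least $q^{-M}$. Jensen's inequality gives
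$$\log_q|\mathbf s_{\mathcal F}|\ge\sum_{C\in\mathbf s_{\mathcal F}}q^{-w(C)}w(C)\ge vq^{-M}.$$
Thus $\operatorname{ex}(\mathbf s_{\mathcal F})\ge r$ once $v$ is large in terms of $q$ and $r$.

A bounded set of variables supports boundedly many stagings. Hence there is $J=J(q,r)\ge2$ such that $|\mathcal F|=J$ implies $\operatorname{ex}(\mathbf s_{\mathcal F})\ge r$. For each $v\le JM$ there are $O(n^v)$ such sets on $v$ variables, and each has $\omega_j(\mathbf s_{\mathcal F})\le(2/n)^{v+r}$. Their total contribution is $O(n^{-r})$. The Bonferroni inequalities now give
$$\rho_j=1+\frac1{n_jF_{j-1}^q}+\sum_{\mathcal F}(-1)^{|\mathcal F|+1}\binom{n_j}{v(\mathcal F)}\omega_j(\mathbf s_{\mathcal F})+O(n^{-r}).\tag{11}$$
The first term comes from the single splits, and the second from the trivial staging. The sum runs over all other sets with $1\le|\mathcal F|<J$ whose used variables are exactly $1,\dots,v(\mathcal F)$. This is a finite list, independent of $j$, $\beta$ and $n$.

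Each set in the list contains two splits, or contains an irreducible staging that is not a split. The common refinement of two splits has $\operatorname{ex}=q-1$. So Lemma 7 gives $\operatorname{ex}(\mathbf s_{\mathcal F})\ge1$ in both cases. The trivial staging contributes
$$n_j^{-1}\prod_{t=1}^{j-1}R_{j-t}^{-q^t}\le(2/n)^j,$$
which we absorb into the error when $j\ge r$.

We finish by induction on $r$. For $r=1$, (11) gives $\rho_j=1+O(1/n)$. For larger $r$, substitute (9) and $R_{j-t}=(n_j-t)\rho_{j-t}$ into (11). Each term after the first becomes a rational function of $n_j$ of order $O(1/n_j)$, times a monomial in the $\rho_{j-t}^{-1}$ with $t$ bounded. The list of these terms is the same for all large $j$. Inserting the expansions of the $\rho_{j-t}$ with error $O(n^{-(r-1)})$ gives the expansion of $\rho_j$ with error $O(n^{-r})$. ∎

**Lemma 10.** *For $q=2$, in the same range, $\rho_j=1+b_j/n_j+O(n^{-2})$, where $b_1=1$, $b_2=-1/2$ and $b_j=5/6$ for $j\ge3$.*

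*Proof.* The case $j=1$ is immediate. For $j\ge2$, we must find the sets $\mathcal F$ in (11) with $\operatorname{ex}(\mathbf s_{\mathcal F})=1$.

If $\mathcal F$ consists of splits, there must be exactly two, since three already give $\operatorname{ex}=4$. This set contributes $-1/(2n_j)+O(n^{-2})$.

Otherwise, $\mathcal F$ contains an irreducible $\mathbf s$ that is not a split, and Lemma 7 gives $\operatorname{ex}(\mathbf s)=1$. Then $|\mathbf s|=v(\mathbf s)+2$, so the theorem of [6] quoted in Section 2 gives $v(\mathbf s)\le3$. By Section A, $\mathbf s$ is one of the eight rootless stagings on three binary variables. Each of these has three lines and two points, so $\ell=4$. Each is irreducible, since it refines neither a split nor another of the eight.

Suppose that $\mathcal F$ has a second member $\mathbf s'$. It too is a split or a staging of this kind. If $\mathbf s'$ uses no new variable, the common refinement of $\mathbf s$ and $\mathbf s'$ is strictly finer than $\mathbf s$ and has the same variables. If $\mathbf s'$ uses a new variable, it fixes that variable on a set of relative volume at least $3/4$. This set meets at least two stages of $\mathbf s$, so the inequality in (6) is strict. In both cases $\operatorname{ex}(\mathbf s_{\mathcal F})\ge2$.

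So $\mathcal F=\{\mathbf s\}$. These eight sets contribute only for $j\ge3$, and their contribution is
$$8\binom{n_j}3n_j^{-4}\big(1+O(1/n)\big)=\frac4{3n_j}+O(n^{-2}).\qquad∎$$

*Proof of Theorem 2.* Take logarithms in Lemma 9, and expand each power of $1/(\nu+j)$ in powers of $1/\nu$. Taylor's theorem gives
$$\log\rho_j=\sum_{i=1}^{r-1}p_i(j)\nu^{-i}+O(j^rn^{-r}).$$
Here $p_i(j)$ is rational, and for large $j$ it is a polynomial in $j$ of degree less than $i$. It does not depend on $r$, by uniqueness of asymptotic expansions for fixed $\beta=j$.

Put $\gamma_i=\sum_{j\ge1}q^{-j}p_i(j)$, which is rational, and substitute into (8). The errors sum to $O(q^\beta n^{-r})$. Extending the sum over $j$ to infinity changes the $i$-th term by $O(\beta^{i-1}\nu^{-i})=O(1/n)$. This proves the expansion. For $q=2$, Lemma 10 gives
$$\gamma_1=\frac12-\frac18+\frac56\cdot\frac14=\frac7{12}.\qquad∎$$

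*Proof of Corollary 4.* Define $F'_j,R'_j,\rho'_j$ as before, counting only tree stagings. By induction on depth, the restriction of a tree staging to any stage is a tree staging. So for $i\le j$, the number of tree stagings with $i$ prescribed common variables is $(F'_{j-i})^{2^i}$. Every nontrivial tree staging has a common variable.

The proof of Lemma 8 therefore gives $R'_j\ge n_j-1$, and the union bound gives $R'_j\le n_j+1$. The first three terms of inclusion–exclusion then yield $\rho'_j=1-1/(2n_j)+O(n^{-2})$ for $j\ge2$. Also $\rho'_1=\rho_1$. By (8) and Lemma 10,
$$\log\frac{F'_\beta}{F_\beta}=-\frac43\sum_{j=3}^\beta\frac{2^{\beta-j}}{\nu+j}+O\Big(\frac{2^\beta}{n^2}\Big)=-\frac{2^\beta-4}{3\nu}+O\Big(\frac{2^\beta}{n^2}\Big).\qquad∎$$

The last lemma is due to Deng for $q=2$ [3, Theorem 1.4]. We give that argument for general $q$.

**Lemma 11.** *Let $1\le h\le d$, and put $k=q^h$ and $D=\binom dh$. The number of partitions of $[q]^d$ into subcubes of dimension $h$ is at least $(D/e^{k-1})^{q^{d-h}}$.*

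*Proof.* Give each point weight $t>0$ and each $h$-dimensional subcube weight $1$. Let $Z(A)$ be the total weight of the partitions of $[q]^d\setminus A$ into such parts, and put $Z=Z(\emptyset)$. For a $j$-dimensional subcube $A$, put $u_j=Z(A)/Z$. By symmetry, this depends only on $j$.

Fix a coordinate, and let $A_1,\dots,A_q$ be the slices of $A$ along it. Once the parts in which this coordinate is free have been chosen, the $q$ layers are completed independently. Summing over this choice and applying Hölder's inequality gives
$$Z(A)^q\le\prod_{a=1}^qZ(A_a\times[q]).$$
If $A$ is a subcube that fixes the coordinate, this reads $u_j^q\le u_{j+1}$. Hence $u_h\ge u_0^k$.

Each point lies in exactly one part, so $tu_0+Du_h=1$. Thus $u_0\le\xi$, where $\xi=\xi(t)$ is the positive root of $t\xi+D\xi^k=1$. Put
$$\Psi(t)=-\log\xi-1+t\xi+D\xi^k/k.$$
Then $\Psi'=\xi$, while $(\log Z)'=q^du_0$. So $\log Z-q^d\Psi$ is nonincreasing in $t$. As $t\to\infty$, both terms equal $q^d\log t+o(1)$. The difference is therefore nonnegative. Letting $t\to0$, where $\Psi(0)=(\log D-k+1)/k$, proves the lemma. ∎

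*Proof of Theorem 3.* By Lemma 5, a staging of width at most $\beta$ is determined by a connected shape of width at most $\beta$ and a map from its variables to $[n]$. The shape has at most $q^\beta$ stages. By Lemma 7(a), it uses at most $(q^\beta-1)/(q-1)$ variables. Lemma 6 now gives the upper bound.

The first lower bound follows from (8) and $R_j\ge n/2$. For bounded $\beta$ it implies the second, with $c_1$ small enough. For large $\beta$, take $h=\lfloor\log_q\log\beta\rfloor$ and $d=\beta+h\le n$. The partitions in Lemma 11 are stagings of width $\beta$ on the first $d$ variables. Hence
$$\log N_\beta(n)\ge q^\beta\big(h\log(\beta/h)-\log\beta\big)\ge c_1q^\beta\lambda(\beta).\qquad∎$$
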